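# Norm-Bounded Over-Parameterized Learning in High Dimension: A Boundary-Layer Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the derivatives of a neural network gives error estimates that do not depend on its size. We determine the error itself to leading order, for least squares regression and for the deep Ritz method. Let the derivatives up to order $t$ be bounded, and put $m=t$ for regression and $m=t-1\ge1$ for the deep Ritz method. We assume uniform sampling on a cube or a smooth convex domain of dimension $d\ge 2m+5$. The target is fixed, belongs to $W^{t+2,p}$ with $p>d$, and lies strictly inside the constraint. Regression noise is independent and has finite variance. For all sufficiently large networks, the error of the empirical risk minimizer is then a deterministic boundary layer of width $n^{-1/(2d)}$, up to a remainder of mean square $o(n^{-(2m+1)/(2d)})$. The profile of the layer is determined by a convex penalty that overfitting creates. In particular, $n^{(2m+1)/(2d)}$ times the risk converges. For Lipschitz-bounded regression, the limit is positive exactly when the normal derivative of the target does not vanish identically. In the other cases it is positive on a nonempty open set of targets.

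**AMS subject classifications:** 62G08, 65N15, 68T07, 35B27

**Key words:** Over-parameterization, deep Ritz method, stochastic homogenization, boundary layer.

## 1 Introduction

Networks with far more parameters than samples fit part of the noise, yet they often predict well. Jiao, Lu, Wu and Yang [10] proposed to explain this by constraining a norm of the function that the network computes. For any sufficiently large size they obtained the squared-error rates $n^{-1/d}$ for regression under a $W^{1,\infty}$ bound, $n^{-t/d}$ under a $C^t$ bound, and $n^{-1/d}$ for the deep Ritz method under a $C^2$ bound. Their argument bounds the risk by the generalization gap. It leaves open how much of that gap becomes error, and what the error looks like.

These balls are too large for the entropy integral to converge, which is the regime studied by Birgé and Massart [4]. Kur, Putterman and Rakhlin [12] showed under general conditions that any suboptimality of least squares is due to bias. For Euclidean Lipschitz balls with $d\ge3$, Peng [13] found the worst-case sup-norm rate and Wang [16] proved that the worst-case risk has order $n^{-1/d}$. Wang also found the order of the risk at a linear function that saturates the constraint. The preprint [18] studies convex regression at a fixed strongly convex target; a strip of width $n^{-1/(2d)}$ and averaging over translations already appear there. These works concern orders of magnitude. Constraints on the weights lead to different estimators, for which see [11, 17].

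We prove a limit theorem for all three estimators of [10]. The mechanism is as follows. The network lowers its training loss by oscillating at the scale $\epsilon\asymp n^{-1/d}$ of the sample spacing. The gain depends on how much of the derivative bound its coarse shape leaves unused. Overfitting therefore acts like a convex penalty $-\epsilon^m\int\Phi(\cdot,D^tu)$ added to the population loss. This penalty has its own natural boundary condition, and a target that violates it produces a boundary layer.

Under the assumptions in the abstract, our contributions are the following.

- We define $\Phi$ by a cell problem on a Poisson process and prove a quantitative homogenization estimate for the empirical process, uniformly over the norm ball.
- We identify the leading error as a deterministic boundary layer and find the limit of the normalized risk. The exponent $m/d$ of [10] improves to $(2m+1)/(2d)$, which is exact on an open set of targets.
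- We expand the generalization gap to two terms. The first has order $n^{-m/d}$, so a bound through this gap cannot give the new rate.

Cell problems for convex functionals come from stochastic homogenization [1, 5]. For $t=1$, ours is related by duality to random bipartite matching [2]. Self-induced regularization is known for linear interpolators [3], and boundary bias is known for smoothing splines [14]. Combining a net with concentration to separate bias from fluctuation is in the spirit of [12].

Section 2 defines the limiting objects and Section 3 states the results. Section 4 organizes the proof in four steps, and Section 5 concludes. The technical proofs are in Appendix A.

## 2 Notations and background

Fix an integer $t\ge1$ and a radius $M>0$. The domain $\Omega\subset[0,1]^d$ is an open cube or a convex open set with $C^{t+2}$ boundary. We write $\Sigma$ for the smooth part of $\partial\Omega$ and $\nu$ for the inner unit normal. Constants $C$ may depend on the problem but not on $n$.

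### 2.1 Sobolev space and neural network

The tensor of derivatives of order $l$ is $D^lu$. For a tensor $P$, $|P|$ is the Euclidean norm and $|P|_\infty$ is the largest absolute entry. Put

$$\|u\|_{W^{t,\infty}}=\max_{l\le t}\operatorname*{ess\,sup}_\Omega|D^lu|_\infty,\qquad \mathcal B=\{u:\|u\|_{W^{t,\infty}}\le M\}.$$

Let $\mathcal{NN}(W,L)$ be the networks of width at most $W$ and depth at most $L$. The activation is tanh or the sigmoid, and ReLU is also allowed when $t=1$. As in [10], the hypothesis class is $\mathcal P=\mathcal{NN}(W,L)\cap\mathcal B$. We call it *over-parameterized* if $L\ge L_0$ and $W\ge n^{c}$, with $L_0$ and $c$ from Proposition 4.2. There is no upper limit on the size.

The target is denoted by $u^*$. The two problems differ through the following data.

| Problem | Order $k$ of the loss | Mark $\xi$ | Coefficient $b(x)$ |
|---|---|---|---|
| Regression | $0$ | noise, $\mathbb E\xi=0$, $0<\mathbb E\xi^2<\infty$ | $1$ |
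| Deep Ritz | $1$ | $1$ | $-\nabla u^*(x)$ |

Set

$$m=t-k,\qquad \epsilon=(|\Omega|/n)^{1/d},\qquad h=\sqrt\epsilon .$$

**Assumption 2.1.** We have $m\ge1$ and $d\ge2m+5$. The target satisfies $u^*\in W^{t+2,p}(\Omega)$ for some $p>d$, and $\|u^*\|_{W^{t,\infty}}<M$.

This assumption is in force throughout.

### 2.2 The cell problem

Let $\omega$ be a Poisson process of unit intensity on $\mathbb R^d$, with independent marks distributed as $\xi$. A measurable field is *stationary* if $V(x+z;\omega+z)=V(x;\omega)$. Let $P$ be a symmetric $t$-tensor with $|P|_\infty\le M$. The pair $(V,P)$ is *admissible* if $V$ is stationary and bounded, $V(\cdot;\omega)\in W^{t,\infty}(\mathbb R^d)$, and $|P+D^tV|_\infty\le M$. Define

$$\Gamma(V)=\mathbb E\sum_{(X,\xi)\in\omega,\ X\in[0,1]^d}\xi\,D^kV(X),\qquad \Phi(b,P)=\sup_{(V,P)\text{ admissible}}b\cdot\Gamma(V).$$

Thus $\Phi$ is the best gain per sample point when the mean $t$-th derivative is $P$. Put $I=\int_\Omega\Phi(b,D^tu^*)\,dx$.

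### 2.3 The boundary layer

For $x\in\Sigma$, with $P(x)=D^tu^*(x)$, let

$$\varphi_x(\sigma)=\Phi\big(b(x),P(x)+\sigma\nu(x)^{\otimes t}\big)-\Phi\big(b(x),P(x)\big).$$

It is defined on the open interval where $|P(x)+\sigma\nu(x)^{\otimes t}|_\infty<M$. A *profile at $x$* is a function $Q\in W^{m,\infty}(0,\infty)$ of bounded support such that $Q^{(m)}$ stays in a compact part of this interval. Define

$$E_x(Q)=\int_0^\infty\Big(\tfrac12Q^2-\varphi_x(Q^{(m)})\Big)ds,\qquad \kappa(x)=-\frac1m\inf_QE_x(Q),\qquad \mathcal K(u^*)=\int_\Sigma\kappa\,dS .$$

**Lemma 2.2.**

1. $\Phi$ is finite, nonnegative, concave in $P$ and uniformly Lipschitz in $b$.
2. All minimizing sequences of $E_x$ converge in $L^2(0,\infty)$ to one function $Q_x$, which depends measurably on $x$. The function $\kappa$ is bounded, and $\|Q_x\|_{L^2}^2=\kappa(x)$.
3. $\kappa(x)>0$ if and only if $\varphi_x$ takes a positive value.

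Almost every $y\in\Omega$ has a unique nearest boundary point $x\in\Sigma$. Writing $y=x+s\nu(x)$, we define the deterministic layer

$$\Pi_n(y)=h^m\,Q_x(s/h)\,\nu(x)^{\otimes k}.$$

By convexity of $\Omega$, the Jacobian of these coordinates is at most $1$, and it tends to $1$ as $s\to0$. Hence

$$h^{-2m-1}\|\Pi_n\|_{L^2}^2\to\mathcal K(u^*).\tag{2.1}$$

## 3 Main result

An *empirical risk minimizer* means any measurable $\widehat u\in\mathcal P$ with $\mathbb E[\widehat{\mathcal L}(\widehat u)-\inf_{\mathcal P}\widehat{\mathcal L}]=o(h^{2m+1})$. The population loss is $\mathcal L=\mathbb E\widehat{\mathcal L}$. Limits are taken as $n\to\infty$ with the target fixed.

### 3.1 Regression model

Let $Y_i=u^*(X_i)+\xi_i$, $i\le n$, be i.i.d., with $X_i$ uniform on $\Omega=(0,1)^d$ and $\xi_i$ independent of $X_i$. The loss is

$$\widehat{\mathcal L}(u)=\frac1{2n}\sum_{i=1}^n(Y_i-u(X_i))^2 .$$

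**Theorem 3.1.** *Let $t=1$, $d\ge7$, $u^*\in W^{3,p}$ with $p>d$, and $\|u^*\|_{W^{1,\infty}}<M$. Every empirical risk minimizer over an over-parameterized ReLU class satisfies*

$$\mathbb E\|\widehat u-u^*-\Pi_n\|_{L^2}^2=o\big(n^{-\frac3{2d}}\big),\qquad n^{\frac3{2d}}\,\mathbb E\|\widehat u-u^*\|_{L^2}^2\to\mathcal K(u^*).$$

*Moreover, $\mathcal K(u^*)>0$ if and only if $\partial_\nu u^*$ does not vanish identically on $\Sigma$.*

When $\mathcal K>0$, asymptotically all of the risk lies within distance $T_nn^{-1/(2d)}$ of the boundary, for any $T_n\to\infty$.

### 3.2 Deep Ritz method

Let $\Omega$ be convex with $C^{t+2}$ boundary, and let $u^*$ solve

$$-\Delta u+\alpha u=f\ \text{ in }\Omega,\qquad \partial u/\partial\boldsymbol n=g\ \text{ on }\partial\Omega .$$

Here $\boldsymbol n=-\nu$, the functions $\alpha,f,g$ are bounded, and $\inf\alpha>0$. With independent uniform samples $X_i\in\Omega$ and $Y_i\in\partial\Omega$, the deep Ritz loss [6] is

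$$\widehat{\mathcal L}(u)=\frac{|\Omega|}n\sum_{i=1}^n\Big[\tfrac12|\nabla u|^2+\tfrac12\alpha u^2-fu\Big](X_i)-\frac{|\partial\Omega|}n\sum_{i=1}^n(gu)(Y_i).$$

**Theorem 3.2.** *Let $t\ge2$, $d\ge2t+3$, $u^*\in W^{t+2,p}$ with $p>d$, and $\|u^*\|_{W^{t,\infty}}<M$. Every empirical risk minimizer over an over-parameterized sigmoidal class satisfies*

$$\mathbb E\|\nabla(\widehat u-u^*)-\Pi_n\|_{L^2}^2+\mathbb E\|\widehat u-u^*\|_{L^2}^2=o\big(n^{-\frac{2t-1}{2d}}\big),$$

$$(n/|\Omega|)^{\frac{2t-1}{2d}}\,\mathbb E\|\widehat u-u^*\|_{H^1}^2\to\mathcal K(u^*).$$

*Among these solutions, those with $\mathcal K(u^*)>0$ form a nonempty set that is open in the $C^t$ norm.*

For the $C^2$-bounded class of [10], this gives $n^{-3/(2d)}$ in place of $n^{-1/d}$ when $d\ge7$.

### 3.3 The smoothness of network

We return to the regression model and bound more derivatives.

**Theorem 3.3.** *Let $t\ge1$, $d\ge2t+5$, $u^*\in W^{t+2,p}$ with $p>d$, and $\|u^*\|_{W^{t,\infty}}<M$. Every empirical risk minimizer over an over-parameterized sigmoidal class satisfies*

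$$\mathbb E\|\widehat u-u^*-\Pi_n\|_{L^2}^2=o\big(n^{-\frac{2t+1}{2d}}\big),\qquad n^{\frac{2t+1}{2d}}\,\mathbb E\|\widehat u-u^*\|_{L^2}^2\to\mathcal K(u^*).$$

*Among these targets, those with $\mathcal K(u^*)>0$ form a nonempty set that is open in the $C^t$ norm.*

**Remark 3.4.** For $t\ge2$, our examples with $\mathcal K>0$ have norm close to $M$. The limit theorems also cover the targets of norm at most $M/2$ considered in [10], but for $t\ge2$ we do not prove positivity there.

## 4 Proof framework

Both problems are treated together. Statements not proved in this section are proved in Appendix A.

**Step 1. Error decomposition.** Let $\|v\|_n^2=\epsilon^d\sum_iv(X_i)^2$ for regression and $\|v\|_n^2=\epsilon^d\sum_i(|\nabla v|^2+\alpha v^2)(X_i)$ for the deep Ritz method. Let $\|v\|^2$ be the corresponding integral over $\Omega$. Put

$$F_n(v)=\widehat{\mathcal L}(u^*+v)-\widehat{\mathcal L}(u^*),\qquad S(v)=\epsilon^d\sum_i\xi_i\,b(X_i)\cdot D^kv(X_i)-\mathbb E\xi\int_\Omega b\cdot D^kv .$$

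**Proposition 4.1.** *For every $\eta\in(0,1)$, both*

$$\mathbb E\sup_{v\in2\mathcal B}\big|F_n(v)-\tfrac12\|v\|_n^2+S(v)\big|\quad\text{and}\quad\mathbb E\sup_{v\in2\mathcal B}\big((1-\eta)\|v\|^2-\|v\|_n^2\big)$$

*are $o(h^{2m+1})$.*

**Step 2. Approximation error bound.**

**Proposition 4.2.** *There are $L_0$ and $c$, independent of $n$, such that $L\ge L_0$ and $W\ge n^c$ imply $\mathbb E[\inf_{\mathcal P}\widehat{\mathcal L}-\inf_{\mathcal B}\widehat{\mathcal L}]\le C/n$.*

**Step 3. Statistical error bound.** Let $\Phi_R$ be defined as $\Phi$, with the extra restriction $|V|\le R^t$. For $A\ge1$ put

$$\Psi_R(b,a)=\sup_{|P|_\infty\le M}\{\Phi_R(b,P)-a\cdot P\},\qquad \Phi_R^A(b,P)=\min_{|a|\le A}\{\Psi_R(b,a)+a\cdot P\}.$$

Define $\Psi$ and $\Phi^A$ from $\Phi$ in the same way. The function $\Phi^A$ is concave and $A$-Lipschitz in $P$, and Lipschitz in $b$. For bounded $b$ we have $\Phi_R^A\le\Phi^A\le C$. Also $\Phi^A=\Phi$ on $\{|P|_\infty\le M-\mu\}$ once $A\ge C/\mu$, since $\Phi$ has supergradients of that size there.

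For a nonzero weight $0\le\chi_j\in C_c^\infty(\Omega)$, write $|\chi_j|=\int\chi_j$ and $\langle F\rangle_j=|\chi_j|^{-1}\int\chi_jF$, and put $b_j=\langle b\rangle_j$. Let

$$[e]_r=\sum_Gr^d\sup_{G\cap\Omega}|e|,$$

where $G$ runs over the grid cubes of side $r$ that meet $\Omega$. The next estimate is the core of the paper.

**Theorem 4.3.** *Let $b$ be any bounded measurable coefficient, $\epsilon\le r\le1$ and $R=r/\epsilon$. For every finite family of weights,*

$$\begin{aligned}&\mathbb E\sup_{u\in\mathcal B}\Big\{\epsilon^{-m}S(u)-\sum_j|\chi_j|\,\Phi_R^A\big(b_j,\langle D^tu\rangle_j\big)\Big\}\\&\qquad\le CR^{m-d/2}+C\Big[b-\sum_j\chi_jb_j\Big]_r+CA\sum_j\sum_{l=1}^tr^l[D^l\chi_j]_r ,\end{aligned}\tag{4.1}$$

*where $C$ does not depend on $A$, $r$ or the weights.*

The same estimate gives a convergence rate for the cell problem.

**Corollary 4.4.** *For bounded $b$, $|P|_\infty<M$ and $R\ge1$, we have $0\le\Phi(b,P)-\Phi_R(b,P)\le CR^{m-d/2}$.*

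These lead to matching bounds on the minimal training loss.

**Proposition 4.5.** $\ \mathbb E\inf_{u\in\mathcal B}F_n(u-u^*)\ge-\epsilon^mI-(m\mathcal K+o(1))h^{2m+1}$.

**Proposition 4.6.** *For every $\eta>0$ and all large $n$, there is a random $v^\circ\in\mathcal B-u^*$, on an enlarged probability space, such that*

$$\mathbb EF_n(v^\circ)\le-\epsilon^mI-(m\mathcal K-\eta)h^{2m+1},\qquad \|D^kv^\circ-\Pi_n\|_{L^2}^2+k\|v^\circ\|_{L^2}^2\le\eta h^{2m+1}.$$

**Step 4. Total error bound.**

**Theorem 4.7.** *Under Assumption 2.1, let $\widehat u$ be an empirical risk minimizer over an over-parameterized class, and put $\widehat v=\widehat u-u^*$. Then*

$$\mathbb E\|D^k\widehat v-\Pi_n\|_{L^2}^2+k\,\mathbb E\|\widehat v\|_{L^2}^2=o(h^{2m+1}),\tag{4.2}$$

$$\mathbb E\big[\mathcal L(\widehat u)-\widehat{\mathcal L}(\widehat u)\big]=I\epsilon^m+\big(m+\tfrac12\big)\mathcal K\,h^{2m+1}+o(h^{2m+1}).\tag{4.3}$$

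*Proof.* The functional $F_n$ is the sum of $\frac12\|\cdot\|_n^2$ and a linear term. Evaluating it at the midpoint of $\widehat v$ and $v^\circ$ gives

$$\tfrac18\|\widehat v-v^\circ\|_n^2\le\tfrac12F_n(\widehat v)+\tfrac12F_n(v^\circ)-\inf_{\mathcal B-u^*}F_n .$$

By Propositions 4.2, 4.5 and 4.6, the right side has mean at most $(\eta+o(1))h^{2m+1}$. Proposition 4.1 then gives $\mathbb E\|\widehat v-v^\circ\|^2\le(C\eta+o(1))h^{2m+1}$. The second bound of Proposition 4.6 proves (4.2) on letting $\eta\to0$.

The same propositions give $\mathbb EF_n(\widehat v)=-\epsilon^mI-(m\mathcal K+o(1))h^{2m+1}$. The left side of (4.3) equals $\frac12\mathbb E\|\widehat v\|^2-\mathbb EF_n(\widehat v)$, so (2.1) and (4.2) finish the proof. ∎

**Proposition 4.8.**

1. *$I>0$ unless $b\equiv0$.*
2. *Among the targets satisfying Assumption 2.1, the set $\{\mathcal K>0\}$ is nonempty and $C^t$-open.*
3. *For regression with $t=1$, $\mathcal K>0$ if and only if $\partial_\nu u^*\not\equiv0$ on $\Sigma$.*

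Theorems 3.1–3.3 follow from (2.1), (4.2) and Proposition 4.8.

## 5 Conclusion

Under our assumptions, norm-bounded networks overfit by $In^{-m/d}$ up to a fixed factor, but their risk is smaller by at least the factor $n^{-1/(2d)}$. At that order the error is deterministic and confined to the boundary. Sampling creates this error in the deep Ritz method as well, although the data of the equation are exact.

Lower dimensions, nonuniform designs and the optimization error are not treated. It would also be useful to know whether $\Phi$ is strictly concave for $t\ge2$, as we prove for $t=1$.

## A Appendix

### A.1 Empirical process bounds and proof of Proposition 4.1

We use two classical facts.

- On a convex subset of the unit cube, the unit ball of $W^{s,\infty}$ has a sup-norm $\delta$-net of log-cardinality at most $C(d,s)\delta^{-d/s}$ [15, Theorem 2.7.1].
- Let $\mathcal W_r=\{w:|w|\le r^t,\ |D^tw|_\infty\le2M\}$. By interpolation, $|D^lw|\le Cr^{t-l}$ for $w\in\mathcal W_r$ and $l\le t$. This holds on $\Omega$ for $r\le1$, and on $\mathbb R^d$ for all $r$.

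For $l\in\{0,k\}$, let $S_e^l$ be defined as $S$, with $e\cdot D^l$ in place of $b\cdot D^k$. A tilde means that the sample is replaced by the Poisson points $\epsilon\omega\cap\Omega$. We couple the two samples so that they differ by $|N-n|$ points, with $N$ Poisson of mean $n$. Then

$$\mathbb E\sup_{\mathcal W_r}|S-\widetilde S|\le Cr^mn^{-1/2}\le C\epsilon^mR^{m-d/2}.\tag{A.1}$$

**Lemma A.1.** *For either sample and $\epsilon\le r\le1$,*

$$\mathbb E\sup_{\mathcal B}|S_e^l|\le C\epsilon^{t-l}\|e\|_\infty,\qquad \mathbb E\sup_{\mathcal W_r}|S_e^l|\le C\epsilon^{t-l}[e]_r .$$

*Proof.* Put $s=t-l<d/2$ and $y_i=\xi_ie(X_i)$. Symmetrize and condition on the sample. For a bounded subset of $W^{s,\infty}$, Dudley's inequality bounds the Rademacher sum by

$$C\delta\sum_i|y_i|+C\delta^{1-d/(2s)}\Big(\sum_i|y_i|^2\Big)^{1/2}.$$

Taking $\delta=\epsilon^s$ gives the first claim.

For the second, rescale each $G\cap\Omega$ to unit size. The functions $r^{-s}D^lw$ become bounded in $W^{s,\infty}$, and $G$ contains at most $R^d$ points on average. With $\delta=R^{-s}$, the cube contributes at most $C\epsilon^dr^sR^{d-s}\sup_G|e|=C\epsilon^sr^d\sup_G|e|$. ∎

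*Proof of Proposition 4.1.* The first quantity vanishes for regression. For the deep Ritz method, the weak formulation shows that only the centered empirical averages of $(\alpha u^*-f)v$ and $gv$ remain. The first bound of Lemma A.1 uses only sup-norm entropy, so it also applies to the boundary sample. These terms are therefore $O(\epsilon^t)=O(h^{2m+2})$.

For the second quantity, take a $C^k$-net of $2\mathcal B$ of radius $\delta=n^{-m/(2m+d)}$. Its log-cardinality is at most $C\delta^{-d/m}=Cn\delta^2$. At a net point, $\|v\|_n^2$ is an average of bounded variables of variance at most $C\|v\|^2$. Bernstein's inequality, a union bound and the triangle inequality give the bound $C_\eta\delta^2$. This is $o(h^{2m+1})$ because $(2m-1)d>2m(2m+1)$. ∎

### A.2 Proofs of Lemma 2.2 and Proposition 4.2

*Proof of Lemma 2.2.* Admissible pairs form a convex set containing every $(0,P)$, and $\Gamma$ is linear. So $\Phi\ge0$ is concave in $P$.

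For admissible $V$, put $V^\epsilon=\epsilon^tV(\cdot/\epsilon)$. It lies in $2\mathcal B$ for small $\epsilon$. By stationarity,

$$\mathbb E\widetilde S_e^l(V^\epsilon)=\epsilon^{t-l}\Big(\int_\Omega e\Big)\cdot\Gamma_l(V),\qquad \Gamma_l(V)=\mathbb E\sum_{X\in[0,1]^d}\xi D^lV(X)-\mathbb E\xi\;\mathbb ED^lV(0).\tag{A.2}$$

Here $\Gamma_k=\Gamma$, because either $\mathbb E\xi=0$, or $k=1$ and $\mathbb E\nabla V=0$. Lemma A.1 gives $|\Gamma_l(V)|\le C$ uniformly in $V$. This proves part 1.

By concavity, $\varphi_x(\sigma)\le\beta\sigma$ for some $|\beta|\le C$. Since $Q^{(m)}$ is bounded,

$$\int\varphi_x(Q^{(m)})\le C|Q^{(m-1)}(0)|\le C(1+\|Q\|_{L^2}).$$

Thus $0\le\kappa\le C$. The midpoint inequality for $E_x$ shows that minimizing sequences converge to a common limit $Q_x$, and that every profile satisfies

$$\|Q-Q_x\|_{L^2}^2\le4\big(E_x(Q)+m\kappa(x)\big).\tag{A.3}$$

By one-sided mollification, the infimum may be taken within a fixed countable family $\mathcal Q$ of smooth functions of bounded support. Each $Q\in\mathcal Q$ is a profile on an open subset of $\Sigma$, and $E_x(Q)$ is continuous there. This gives measurability.

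Replace a minimizing sequence $Q$ by $\lambda^mQ(\cdot/\lambda)$. With $q=\|Q_x\|_{L^2}^2$, we obtain

$$\tfrac12\lambda^{2m+1}q-\lambda\big(\tfrac12q+m\kappa\big)\ge-m\kappa\qquad(\lambda>0).$$

Equality holds at $\lambda=1$, and differentiating there gives $q=\kappa$. This proves part 2.

If $\varphi_x\le0$, then $\kappa(x)=0$. If $\varphi_x(\sigma)>0$, then $Q(s)=\sigma(s-\lambda)^m\mathbf 1_{s<\lambda}/m!$ has negative energy for small $\lambda$. This proves part 3. ∎

*Proof of Proposition 4.2.* Let $\psi\in C_c^\infty(\Omega)$ be a probability density and $\sigma=1/n$. For $u\in\mathcal B$ put

$$u_\sigma(x)=(1-\sigma)\int u\big((1-\sigma)x+\sigma y\big)\psi(y)\,dy .$$

Then $\|u_\sigma\|_{W^{t,\infty}}\le(1-\sigma)M$, $\|u_\sigma\|_{W^{t+1,\infty}}\le C/\sigma$ and $\|u_\sigma-u\|_{C^k}\le C\sigma$. Extend $u_\sigma$ to the unit cube with comparable $W^{t+1,\infty}$ norm.

Networks of fixed depth and of width polynomial in $1/\delta$ approximate the unit ball of $W^{t+1,\infty}$ within $\delta$ in $W^{t,\infty}$. For sigmoidal activations this is [8]. For ReLU and $t=1$, use linear finite element interpolation, whose hat functions are ReLU networks of fixed size [9].

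A network within $\sigma M$ of $u_\sigma$ belongs to $\mathcal B$. Finally, $\widehat{\mathcal L}$ is Lipschitz on $\mathcal B$ for the $C^k$ norm, with a constant of bounded mean. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

*Removing the coarse randomness.* Let $\mathcal N\subset\mathcal B$ be a sup-norm $r^t$-net with $\log|\mathcal N|\le Cr^{-d}$. For $\bar u\in\mathcal N$ put

$$Z(\bar u)=\sup\{S(u-\bar u):u\in\mathcal B,\ \|u-\bar u\|_\infty\le r^t\}.$$

We claim that

$$\mathbb E\max_{\mathcal N}|S|+\mathbb E\max_{\mathcal N}(Z-\mathbb EZ)\le Cr^mR^{-d/2}=C\epsilon^mR^{m-d/2}.\tag{A.4}$$

The entropy of $D^k\mathcal N$ at scale $\delta$ is at most $C\min(\delta^{-d/m},r^{-d})$. Dudley's inequality therefore bounds the first term.

For the second, delete the summands with $|\xi_i|>\tau=R^{d/2}$. All the $Z(\bar u)$ change by at most one random variable of mean $Cr^m/\tau$. After this truncation, the Doob martingale of $Z(\bar u)$ has increments bounded by $C\epsilon^dr^m\tau$ and conditional variances at most $C\epsilon^{2d}r^{2m}$. The martingale Bernstein inequality [7] and a union bound give $Cr^m(R^{-d/2}+\tau R^{-d})$. This proves (A.4).

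*Localization.* It remains to bound $\mathbb EZ(\bar u)$ for a fixed $\bar u$. By (A.1) we may use the Poisson sample. Choose a measurable, countably valued, arbitrarily accurate maximizer $w(\cdot;\omega)=u_\omega-\bar u\in\mathcal W_r$. Write

$$b\cdot D^kw=\sum_jb_j\cdot D^k(\chi_jw)+\Big(b-\sum_j\chi_jb_j\Big)\cdot D^kw-\Big(\sum_jb_j\cdot\nabla\chi_j\Big)w,$$

where the last term is present only if $k=1$. By Lemma A.1, the last two terms contribute at most $\epsilon^m$ times the right side of (4.1). The centering term of the first sum vanishes, because $\mathbb E\xi=0$ or $\int\nabla(\chi_jw)=0$.

*Averaging over translations of the sample.* Define

$$W_j(y;\omega)=\frac{\epsilon^{d-t}}{|\chi_j|}(\chi_jw)(\epsilon y;\omega),\qquad V_j(x;\omega)=\int_{\mathbb R^d}W_j(x+z;\omega+z)\,dz .$$

The field $V_j$ is stationary and $|V_j|\le R^t$. By Fubini's theorem and translation invariance,

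$$\Gamma(V_j)=\mathbb E\sum_\omega\xi D^kW_j(X;\omega)=\frac{\epsilon^{-m}}{|\chi_j|}\,\mathbb E\Big[\epsilon^d\sum_\omega\xi D^k(\chi_jw)(\epsilon X)\Big].$$

Apply the Leibniz rule under the integral defining $V_j$. The term with all $t$ derivatives on $w$ is an average of values of the tensors $D^tu_{\omega+z}$, minus $\langle D^t\bar u\rangle_j$. Hence

$$\big|\langle D^t\bar u\rangle_j+D^tV_j\big|_\infty\le(1+\eta_j)M,\qquad \eta_j=\frac C{|\chi_j|}\sum_{l=1}^tr^l\|D^l\chi_j\|_{L^1}.$$

So $(V_j,\langle D^t\bar u\rangle_j)/(1+\eta_j)$ is admissible. For every $|a|\le A$,

$$b_j\cdot\Gamma(V_j)\le(1+\eta_j)\Psi_R(b_j,a)+a\cdot\langle D^t\bar u\rangle_j .$$

Since $\Psi_R(b_j,a)\le CA$, we get $b_j\cdot\Gamma(V_j)\le\Phi_R^A(b_j,\langle D^t\bar u\rangle_j)+CA\eta_j$. Multiplying by $|\chi_j|$ and summing bounds the main part of $\epsilon^{-m}\mathbb EZ(\bar u)$.

Finally, let $u\in\mathcal B$ have net point $\bar u$. Then $S(u)\le S(\bar u)+Z(\bar u)$. One integration by parts gives $|\langle D^t(u-\bar u)\rangle_j|\le C\eta_j$. Together with (A.4) and the Lipschitz bound on $\Phi_R^A$, this proves (4.1). ∎

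*Proof of Corollary 4.4.* Apply Theorem 4.3 on $\Omega=(0,1/(2d))^d$, with constant $b$, fixed $R$ and one fixed weight $0\le\chi\le1$.

Let $(V,P)$ be admissible. For small $\epsilon$, the function $u=P\cdot x^{\otimes t}/t!+V^\epsilon$ belongs to $\mathcal B$. As $\epsilon\to0$, its $\chi$-average of $D^tu$ tends to $P$. By (A.2) and the coupling of the samples, $\epsilon^{-m}\mathbb ES(u)\to|\Omega|\,b\cdot\Gamma(V)$.

Take $A$ larger than the norm of a supergradient of $\Phi_R(b,\cdot)$ at $P$. In the limit, (4.1) gives

$$|\Omega|\,b\cdot\Gamma(V)\le|\chi|\,\Phi_R(b,P)+CR^{m-d/2}+C\int_\Omega(1-\chi).$$

Let $\chi\uparrow1$ and take the supremum over $V$. ∎

### A.4 A two-scale partition of unity

We do not know that $\Phi$ is differentiable, so the construction uses only concavity. Write $P=D^tu^*$. Let $a^0(x)$ be the supergradient of least norm of $\Phi(b(x),\cdot)$ at $P(x)$. It is bounded and measurable.

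Let $\psi$ be the tensor-product hat function convolved with a smooth, even, compactly supported probability density. The functions $\psi_z=\psi((\cdot-z)/\ell)$, $z\in\ell\mathbb Z^d$, satisfy $\sum_z\psi_z=1$ and $\sum_zz\psi_z(x)=x$. Let $a_z$ be the $\psi_z$-average of $a^0$ over $\Omega$, and put $a=\sum_z\psi_za_z$. Then $|D^la|\le C\ell^{-l}$.

Moreover, $\ell\|Da\|_{L^2(\Omega)}\to0$ as $\ell\to0$. Indeed, a boundary strip of volume $O(\ell)$ is negligible. Outside it, the map $a^0\mapsto\ell Da$ is uniformly bounded on $L^2$ and tends to zero on continuous functions.

We can therefore choose $\delta=\delta_n\to0$, with $\delta\ge1/\log n$, so slowly that the scales

$$\ell=\delta h^{1/2},\qquad \ell'=\delta h,\qquad r=\delta^2h^{3/2},\qquad R=\delta^2h^{-1/2}$$

satisfy $\ell\|Da\|_{L^2}=o(\delta)$. Then

$$\|D^la\|_{L^2}^2=o(h^{1-2l})\qquad(1\le l\le m).\tag{A.5}$$

The weights $\chi_j$ are of two kinds.

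- The *large* weights are the $\psi_z$ supported in $\Omega$ at distance at least $\ell$ from $\partial\Omega$.
- The *small* weights are the nonzero products $\psi_z\psi'_{z'}$. Here $z$ is any remaining index, $\{\psi'_{z'}\}$ is the same partition at scale $\ell'$, and $\operatorname{supp}\psi'_{z'}\subset\Omega$.

In both cases put $a_j=a_z$ and $P_j=\langle P\rangle_j$. We have $\sum_j\chi_j\le1$. At distance greater than $C\ell'$ from $\partial\Omega$, we have $\sum_j\chi_j=1$ and $\sum_j\chi_ja_j=a$.

**Lemma A.2.**

1. *For fixed $A$, the right side of (4.1) is $o(h)$.*
2. *The function $e_P=\sum_j\chi_j(P-P_j)$ satisfies $\|e_P\|_{L^1}+\sum_j|\chi_j|\sup_{\operatorname{supp}\chi_j}|e_P|=o(h)$.*
3. *Both $\sum_j|\chi_j|\Phi(b_j,P_j)$ and $\sum_j|\chi_j|(\Psi(b_j,a_j)+a_j\cdot P_j)$ equal $I+o(h)$.*

*Proof.* Within distance $C\ell$ of the boundary, $|e_P|\le C\ell$, and this strip has volume $O(\ell)$. Elsewhere, the map $F\mapsto\sum_j\chi_j\langle F\rangle_j$ reproduces affine functions. By Morrey's inequality, the supremum of $|e_P|$ on a ball of radius $\ell$ is at most $C\ell^2$ times the $L^p$ average of $|D^2P|$ on the concentric ball of radius $C\ell$. Summing with Hölder's inequality gives $O(\ell^2)=o(h)$. This proves part 2.

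The same argument gives $[b-\sum_j\chi_jb_j]_r\le C(\ell^2+\ell')$. The derivative sum in (4.1) is at most $C(r/\ell+\ell r/\ell')$. Since $d\ge2m+5$, we have $R^{m-d/2}\le\delta^{-5}h^{5/4}$. All of these are $o(h)$, which proves part 1.

Let $\mathcal C$ be the closure of the set of pairs $(\Gamma(V),P')$ with $(V,P')$ admissible. It is compact and convex. By continuity of $\Phi$, for $|P'|_\infty<M$,

$$\Phi(b,P')=\max\{b\cdot\gamma:(\gamma,P')\in\mathcal C\}.$$

Choose a measurable maximizer $\gamma^0(x)$ at $(b(x),P(x))$. Since $(\langle\gamma^0\rangle_j,P_j)\in\mathcal C$,

$$\sum_j|\chi_j|\Phi(b_j,P_j)\ge\int\gamma^0\cdot\sum_j\chi_jb_j=I+o(h).$$

The function $\Psi$ is jointly convex, being a supremum of linear functions. For a large weight, Jensen's inequality gives

$$\Psi(b_j,a_j)+a_j\cdot P_j\le\big\langle\Phi(b,P)+a^0\cdot(P_j-P)\big\rangle_j .$$

For a small weight the same holds up to $C\ell$, because $a_j$ averages $a^0$ over points within distance $C\ell$. By part 2, the second sum in part 3 is therefore at most $I+o(h)$. It dominates the first sum term by term. ∎

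### A.5 Proof of Proposition 4.5

Fix $\eta\in(0,1/4)$ and put $\mu=M-\|u^*\|_{W^{t,\infty}}$. Choose $A\ge\sup|a^0|$ so that $\Phi^A=\Phi$ on $\{|P'|_\infty\le M-\eta\mu\}$. For $v\in\mathcal B-u^*$ set

$$q_j=\langle D^tv\rangle_j,\qquad \Delta_j=\Phi^A(b_j,P_j+q_j)-\Phi(b_j,P_j),$$

$$N(v)=h^{-m-1/2}\|D^kv\|_{L^2},\qquad J_n(v)=\tfrac{1-\eta}2N(v)^2-h^{-1}\sum_j|\chi_j|\Delta_j .$$

Since $\mathbb ES(u^*)=0$, Proposition 4.1, Theorem 4.3 and Lemma A.2 give

$$\mathbb E\inf F_n\ge-\epsilon^mI+h^{2m+1}\big(\inf J_n+o(1)\big).\tag{A.6}$$

The rest of the proof is deterministic.

*The interior.* For $T\ge1$ let $\zeta(s)=\zeta_1(s/T)$, where $\zeta_1$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Put $\vartheta(y)=1-\zeta(\operatorname{dist}(y,\partial\Omega)/h)$. For a cube, take the product of these factors over the faces.

By Lemma A.2(3), $\Delta_j\le a_j\cdot q_j+d_j$ with $d_j\ge0$ and $\sum_j|\chi_j|d_j=o(h)$. Only small weights meet $\{\vartheta\ne1\}$, and $\ell'=o(h)$. Integrating by parts $m$ times and using (A.5),

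$$\begin{aligned}\sum_j|\chi_j|\langle\vartheta\rangle_j\Delta_j&\le\int\vartheta a\cdot D^tv+o(h)\\&\le C\|D^m(\vartheta a)\|_{L^2}\|D^kv\|_{L^2}+o(h)\\&\le Ch\big(T^{-1/2}+o(1)\big)N(v)+o(h).\end{aligned}\tag{A.7}$$

*The strip.* Put $\tilde q=\sum_j\chi_jq_j$. Concavity and Lipschitz continuity of $\Phi^A$ give

$$\sum_j|\chi_j|(1-\langle\vartheta\rangle_j)\Delta_j\le\int(1-\vartheta)\big[\Phi^A(b,P+\tilde q)-\Phi(b,P)\big]+o(h).\tag{A.8}$$

Where $\sum_j\chi_j<1$, the missing weight is assigned to $q=0$. The right side of (A.8) is at most $CTh$.

Let $v_n$ minimize $J_n$ up to $o(1)$, along a subsequence realizing $\liminf_n\inf J_n$. Since $J_n(0)=0$, (A.7) and (A.8) show that $N(v_n)$ is bounded. Compactness of $\mathcal B$ in $C^{t-1}$ then gives $\|D^{t-1}v_n\|_\infty\to0$.

On $\Sigma\times(0,2T)$, with $y=x+hs\nu(x)$, define

$$Q_n(x,s)=h^{-m}D^kv_n(y)\cdot\nu^{\otimes k},\qquad H_n(x,s)=D^tv_n(y).$$

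For a cube, set both to zero when $x$ is not the nearest boundary point to $y$. This affects a set whose measure tends to zero. Along a further subsequence, $Q_n\rightharpoonup Q$ and $H_n\rightharpoonup H$ in $L^2$. The function $\tilde q(y)$ also tends weakly to $H$, since the local averages have scale $o(h)$.

For a smooth tangent field $\tau$, the contraction $H_n[\tau]$ equals $\partial_\tau\big(D^{t-1}v_n(x+hs\nu(x))\big)+O(h)$. This tends to zero in distributions. Thus $H$ is symmetric and annihilates tangent vectors, so it is a multiple of $\nu^{\otimes t}$. Since $\partial_s^mQ_n=H_n\cdot\nu^{\otimes t}$ away from the edges,

$$H=(\partial_s^mQ)\,\nu^{\otimes t},\qquad |P+H|_\infty\le M .$$

Let $\varphi_x^A$ be $\varphi_x$ with $\Phi^A$ in place of $\Phi$. By (A.7), (A.8), Young's inequality and weak semicontinuity,

$$\liminf_n\inf J_n\ge\int_\Sigma E_x^T\,dS-\frac C{\eta T},\qquad E_x^T=\int_0^{2T}\Big(\tfrac{1-2\eta}2Q^2-\zeta\varphi_x^A(\partial_s^mQ)\Big)ds.\tag{A.9}$$

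*Removing the truncation.* Fix $x$ and write $Q=Q(x,\cdot)$. If $\|Q\|_{L^2}^2\ge C'T$ with $C'$ large, then $E_x^T\ge0$.

Otherwise put $\lambda=1-3\eta$ and $\widetilde Q=\lambda\zeta Q$, and write $\widetilde Q^{(m)}=\lambda\zeta Q^{(m)}+c$. Since $Q^{(m)}$ is bounded, interpolation on any unit interval $U$ gives

$$\sum_{l<m}\|Q^{(l)}\|_{L^\infty(U)}\le\sigma+C_\sigma\|Q\|_{L^2(U)}\qquad(\sigma>0).$$

Therefore $\|c\|_\infty\le CT^{-1/2}$ and $A\|c\|_{L^1}\le\eta+C_\eta T^{-1/2}\|Q\|_{L^2}$.

For large $T$ we have $|P+\widetilde Q^{(m)}\nu^{\otimes t}|_\infty\le M-\eta\mu$. So $\widetilde Q$ is a profile, and concavity gives

$$\varphi_x(\widetilde Q^{(m)})=\varphi_x^A(\widetilde Q^{(m)})\ge\lambda\zeta\varphi_x^A(Q^{(m)})-A|c| .$$

It follows that

$$-m\kappa(x)\le E_x(\widetilde Q)\le\lambda E_x^T-\tfrac{\lambda\eta}2\|Q\|_{L^2}^2+A\|c\|_{L^1}\le\lambda E_x^T+\eta+C_\eta/T .$$

Insert this in (A.9) and (A.6). Let $T\to\infty$ and then $\eta\to0$. ∎

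### A.6 Proof of Proposition 4.6

It suffices to prove the bounds with $C\eta$ in place of $\eta$.

*A smooth layer.* Choose finitely many disjoint compact sets $\Sigma_\beta\subset\Sigma$ whose union omits area at most $\eta$, and $Q_\beta\in\mathcal Q$ such that $E_x(Q_\beta)<-m\kappa(x)+\eta$ on $\Sigma_\beta$.

Choose $\phi_\beta\in C_c^\infty(\mathbb R^d;[0,1])$ with disjoint supports and equal to $1$ on $\Sigma_\beta$. We require that $\operatorname{supp}\phi_\beta$ meet $\partial\Omega$ only at points of $\Sigma$ where $Q_\beta$ is a profile and $E_x(Q_\beta)<\eta$. Put $Q_x^\eta=\sum_\beta\phi_\beta(x)Q_\beta$. Convexity of $E_x$, boundedness of $\kappa$ and (A.3) give

$$\int_\Sigma E_x(Q_x^\eta)\le-m\mathcal K+C\eta,\qquad \int_\Sigma\|Q_x^\eta-Q_x\|_{L^2}^2\le C\eta.\tag{A.10}$$

Let $U_\beta$ have bounded support and $U_\beta^{(k)}=Q_\beta$. Define

$$v_h(y)=h^t\sum_\beta\phi_\beta(y)\,U_\beta\big(\operatorname{dist}(y,\partial\Omega)/h\big).$$

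This function is supported in a strip of width $O(h)$, and $|D^{t+1}v_h|=O(1/h)$. At $y=x+hs\nu(x)$,

$$D^kv_h=h^mQ_x^\eta(s)\nu^{\otimes k}+O(h^{m+1}),\qquad D^tv_h=(Q_x^\eta)^{(m)}(s)\nu^{\otimes t}+O(h).\tag{A.11}$$

Hence $\|u^*+v_h\|_{W^{t,\infty}}\le M-\mu$ for some $\mu=\mu(\eta)>0$ and all large $n$.

*Adding the oscillations.* Put $\bar P=D^t(u^*+v_h)$ and $\bar P_j=\langle\bar P\rangle_j$. By Corollary 4.4 there are admissible pairs $(V_j,\bar P_j)$ with $|V_j|\le R^t$ and

$$b_j\cdot\Gamma(V_j)\ge\Phi(b_j,\bar P_j)-o(h),$$

uniformly in $j$. Define

$$e=\Big|\sum_j\chi_j(\bar P-\bar P_j)\Big|+C\sum_j\sum_{l=1}^tr^l|D^l\chi_j|,\qquad \theta_j=\frac2\mu\sup_{\operatorname{supp}\chi_j}e .$$

The function $v_h$ contributes $O(\ell'/h)$ to $e$, on a strip of volume $O(h)$ met only by small weights. With the estimates of Lemma A.2, this gives $\max_j\theta_j\to0$ and $\sum_j|\chi_j|\theta_j=o(h)$. Set

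$$\tilde\chi_j=(1-\theta_j)\chi_j,\qquad w=\sum_j\tilde\chi_jV_j^\epsilon,\qquad v^\circ=v_h+w .$$

*The constraint.* Derivatives of $w$ of order less than $t$ tend to zero uniformly. For the top order, put $\lambda=1-\sum_j\tilde\chi_j$. Then

$$D^t(u^*+v^\circ)=\sum_j\tilde\chi_j(\bar P_j+D^tV_j^\epsilon)+\lambda\bar P-\sum_j\theta_j\chi_j(\bar P-\bar P_j)+e',$$

where $|e'|\le e$ by the Leibniz rule, if the constant in $e$ is large enough.

We have $\lambda\ge\sum_j\theta_j\chi_j$. Also, $\lambda$ is at least the smallest $\theta_j$ among the supports containing the point, so $e\le\lambda\mu/2$. For large $n$, $|\bar P-\bar P_j|\le\mu/2$ on $\operatorname{supp}\chi_j$. Thus

$$|D^t(u^*+v^\circ)|_\infty\le(1-\lambda)M+\lambda(M-\mu)+\tfrac12\lambda\mu+\tfrac12\lambda\mu=M .$$

So $u^*+v^\circ\in\mathcal B$ and $w\in\mathcal W_r$.

*The loss.* By (A.2) and $|\Gamma_0(V_j)|\le C$,

$$\epsilon^{-m}\mathbb E\widetilde S(\chi_jV_j^\epsilon)=|\chi_j|\,b_j\cdot\Gamma(V_j)+O\big(\epsilon\|\nabla\chi_j\|_{L^1}\big).$$

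Since $\mathbb ES(v_h)=0$, (A.1), Lemma A.2 and (A.11) give

$$\epsilon^{-m}\mathbb ES(v^\circ)\ge\sum_j|\chi_j|\Phi(b_j,\bar P_j)-o(h)=I+h\int_\Sigma\int_0^\infty\varphi_x\big((Q_x^\eta)^{(m)}\big)+o(h).$$

Next, $\|w\|_{C^k}\le Cr^m=o(h^{m+1/2})$. When $k=1$, also $\|v_h\|_{L^2}^2=O(h^{2m+3})$. Therefore

$$\mathbb E\|v^\circ\|_n^2=h^{2m+1}\Big(\int_\Sigma\|Q_x^\eta\|_{L^2}^2+o(1)\Big).$$

Proposition 4.1 and (A.10) now give the first claim. The second follows from (A.10), (A.11) and the same bounds on $w$ and $v_h$. ∎

### A.7 Proof of Proposition 4.8

*Part 1.* Let $b\ne0$ and $|P|_\infty<M$. Take a smooth $\phi$ supported in the unit ball, with $b\cdot D^k\phi(0)>0$ and $|D^t\phi|_\infty\le M-|P|_\infty$. Sum $\operatorname{sgn}(\xi)\phi(\cdot-X)$ over the points $X$ that have no neighbor within distance $2$. This is an admissible field with positive gain, so $\Phi(b,P)>0$.

*Part 2.* By Lemma 2.2(3) and continuity, $\mathcal K>0$ exactly when $\varphi_x(\sigma)>0$ for some $x$ and $\sigma$. This condition is $C^t$-open. To show that it can hold, we prove

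$$\Phi\big(b,(M-\eta)e_1^{\otimes t}\big)\to0\qquad(\eta\downarrow0).\tag{A.12}$$

By Corollary 4.4 it suffices to consider admissible fields with $|V|\le R^t$ for fixed $R$. The field $\partial_1^tV$ is bounded, has mean zero and is at most $\eta$. Its mean square over a unit cube is therefore at most $C\eta$.

For a bounded stationary field $F$ and $\psi\in C_c^\infty$, translation invariance gives

$$\mathbb E\sum_{X\in[0,1]^d}\xi\,(\psi*F)(X)=\mathbb E\int_{[0,1]^d}F(y)\sum_\omega\xi\psi(X-y)\,dy .$$

The inner sum has variance $\mathbb E\xi^2\|\psi\|_{L^2}^2$. If $\xi$ or $F$ has mean zero, the expression is thus bounded by $C\|\psi\|_{L^2}$ times the root mean square of $F$.

Let $\psi$ be a mollifier at scale $\sigma$. Let $\psi_T$ be its convolution in $x_1$ with a smooth compactly supported kernel at scale $T$, of integral $1$ and with vanishing moments of orders $1,\dots,t-1$. Then $\|\psi_T\|_{L^2}\to0$ as $T\to\infty$, and $\psi-\psi_T=\partial_1^t\Xi$ for some $\Xi\in C_c^\infty$. From

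$$D^kV=(D^kV-\psi*D^kV)+\psi_T*D^kV+D^k\Xi*\partial_1^tV$$

we obtain

$$|\Gamma(V)|\le C_R\sigma+C_R\|\psi_T\|_{L^2}+C_{\sigma,T}\sqrt\eta .$$

Letting $\eta\to0$, $T\to\infty$ and $\sigma\to0$, in this order, proves (A.12).

Now take $u^*=(M-\eta)(x_1-1)^t/t!$ and a point $x\in\Sigma$ with $\nu(x)=e_1$. For the deep Ritz method, define $f$ and $g$ from $u^*$. At $x$, the coefficient $b$ is nonzero and its direction does not depend on $\eta$. By part 1, (A.12) and positive homogeneity in $b$, we have $\varphi_x(\eta-M)>0$ for small $\eta$.

*Part 3.* Let $t=1$ and $k=0$, and omit $b=1$ from the notation. Reflections show that $\Phi$ is even in each coordinate of $P$. We prove that it is strictly concave on $\{|P|_\infty<M\}$. Along a line in direction $e_i$, its unique maximum is then at $P_i=0$, and Lemma 2.2(3) gives the claim.

Let $P\pm q$ be interior points, with $q_1>0$ after relabeling, and let $(V_\pm,P\pm q)$ be admissible. Put $z=\sigma e_1$ with $\sigma>0$. Let $\omega_\pm$ be obtained from $\omega$ by shifting the points with positive marks by $\pm z$. Both have the law of $\omega$. Define

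$$u_\pm(x)=(P\pm q)\cdot x+V_\pm(x;\omega_\pm),\qquad u_1=\tfrac12(u_++u_-),\qquad u_2(x)=\tfrac12\big(u_+(x+z)+u_-(x-z)\big).$$

These functions are $M$-Lipschitz for the $\ell_1$ distance, and

$$u_2(x)-u_1(y)\le M|x-y|_1+M(\sigma-|x_1-y_1|)_+ .$$

For $T>0$, with $Y$ ranging over the points with nonpositive marks, put

$$u(x)=\min\Big\{u_2(x),\ \inf_Y\big[u_1(Y)+M(1+\sigma/T)|x-Y|_1\big]\Big\},\qquad V=u-P\cdot x .$$

Since $\min(u_1,u_2)\le u\le u_2$, the field $V$ is bounded. It is stationary, so $(V,P)/(1+\sigma/T)$ is admissible. Hence $\Gamma(V)\le\Phi(P)+C\sigma/T$.

At each $Y$ we have $u(Y)\le u_1(Y)$. At a point $X$ with positive mark, $u(X)\ge u_2(X)-M\sigma$. Moreover, $u(X)=u_2(X)$ unless some $Y$ satisfies $|X_1-Y_1|<\sigma$ and $|X-Y|_1<T$. The two types of points are independent, so this exception has probability at most $C\sigma T^{d-1}$. Finally,

$$u_2(X)-P\cdot X=\sigma q_1+\tfrac12\big(V_+(X+z;\omega_+)+V_-(X-z;\omega_-)\big).$$

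Summing over the points in a unit cube and using stationarity,

$$\Gamma(V)\ge\tfrac12\big(\Gamma(V_+)+\Gamma(V_-)\big)+\mathbb E\xi_+\big(\sigma q_1-C\sigma^2T^{d-1}\big).$$

The constants do not depend on $V_\pm$. Taking suprema gives

$$\Phi(P)-\tfrac12\big(\Phi(P+q)+\Phi(P-q)\big)\ge\sigma\big(q_1\mathbb E\xi_+-C/T-C\sigma T^{d-1}\big).$$

The right side is positive if $T$ is chosen large and then $\sigma$ small. ∎
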